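# Kernel estimates of derivative arrays at a point are far from minimax over high-dimensional Taylor classes

Claude

*Autonomous unpublished manuscript*

The array of all $\nu$th derivatives of a density on $R^d$ is to be estimated at a point, with squared operator norm as loss. The only smoothness assumed is a bound of order $k>\nu$ on the Taylor remainder at that point. For large samples, the maximum risk of the best kernel estimate is shown to exceed the minimax risk by a factor of exact order $d^\nu$. For the gradient and $1<k\le3$, both risks are found up to a factor which tends to 1 as $d\to\infty$ or $k\downarrow1$; at $k=2$ the efficiency of the best kernel is asymptotic to $4\pi/d$. On Wiener space, with $k=2$ and the gradient in a Sobolev ellipsoid of index above $1/2$, kernel estimates miss the minimax rate.

*Key words and phrases.* Density derivatives, minimax risk, kernel estimates, projection constant, Jung's theorem.

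## 0. Introduction

Suppose $X_1,\dots,X_n$ are drawn independently from a density $f$ on $R^d$ whose Taylor remainder at 0 is at most $m|x|^k$. Sacks and Ylvisaker [21] found the asymptotically best estimate of $f(0)$ of the kernel form $n^{-1}\sum\Gamma(X_i)$. They noted that their method extends to derivatives, and they asked whether estimates of another form could do better.

The known answer is that little can be gained. Sacks and Strawderman [19] showed that some improvement is possible. Donoho and Liu [6], following Ibragimov and Khas'minskii [11], showed that the best kernel is asymptotically within a factor 1.25 of minimax. In Gaussian models that factor holds for every real linear functional on every convex class (Donoho [4]). In high dimension, McDonald [16] found kernels to be rate optimal for the density, and Young [25] found them to attain the minimax constant for the value of a regression function as $d\to\infty$.

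We show that the answer is quite different when all the derivatives of a given order are wanted at once, as they are in following a gradient to a mode. The simplest case is the following. Take densities with respect to Lebesgue measure, normalized so that the unit ball has measure 1. For $m>0$ and $0<\alpha\le1$, consider those which satisfy

$$f(x)\le\alpha,\qquad |f(x)-f(0)-\nabla f(0)\cdot x|\le m|x|^2\qquad\text{for }|x|\le1. \tag{0.1}$$

Let $R$ be the minimax value of $E_f|T-\nabla f(0)|^2$ over all estimates $T$, and let $R_1$ be its minimax value over all kernel estimates. Suppose $d\to\infty$ with $d^{1/2}n^{-1/(d+4)}\to0$. Theorem 2 then gives

$$R\sim8\,m^2n^{-2/(d+4)},\qquad R_1\sim\frac{2d}{\pi}\,m^2n^{-2/(d+4)}. \tag{0.2}$$

For a single partial derivative the constant is 4, and a kernel attains it. Thus the whole gradient can be estimated with only twice the risk of one coordinate, while every kernel estimate pays a factor proportional to $d$.

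Theorem 1 treats every order $k$ of the expansion and every order $\nu<k$ of derivative. Under explicit lower bounds on $n$, the ratio $R_1/R$ lies between two constant multiples of $d^\nu$, with constants depending only on $k$. A $U$-statistic must have degree at least of order $d^{\nu/2}$ to come within a constant of $R$. To reach a small fixed accuracy, kernels need $e^{cd\log d}$ observations, where $e^{O(d)}$ suffice.

For fixed $d$, kernels attain the optimal rate in $n$ (Stone [23]). Theorem 3 shows that this too fails in infinite dimension, a setting in which Hall, Müller and Yao [10] have studied kernel methods for derivatives. Consider the analogue of (0.1) on Wiener space, with the gradient in a Sobolev ellipsoid of index $p>1/2$. There $R\sim m^2/\log n$, while $R_1$ has order $(\log n)^{-2p/(2p+1)}$.

These effects come from assuming smoothness at one point only. Section 3D of [21] contrasts that assumption with a bound on second derivatives, and Theorem 4 settles the comparison for the gradient in high dimension. If $\nabla f$ is also Lipschitz with constant $2m$, both constants in (0.2) become 4. Smoothness at neighboring points therefore lowers the minimax risk by a factor 2, and the kernel risk by a factor $d/(2\pi)$.

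Linear estimates are known to fail over some nonconvex classes (Cai and Low [2]) and in global estimation of spatially inhomogeneous functions [5]. Here the class is convex and the cause is geometric. The constant $2d/\pi$ comes from the projection constant of Euclidean space [9, 18], and the factor 2 comes from Jung's theorem. Constants of both kinds are familiar in deterministic recovery [24].

There are other close relatives. Lebesgue constants govern the effect of misspecification on least squares (Maran and Szepesvári [15]). For Gaussian observations, Juditsky and Nemirovski [13] bound the inefficiency of linear estimates by a logarithmic factor when the class is defined by finitely many quadratic constraints. The idea of fitting a vector uniformly to many scalar linear estimates is that of their polyhedral estimate [14]. We combine it with kernels of the form found in [20, 21], the median of means [17], and a theorem of Grünbaum [8].

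## 1. The efficiency of kernels

Let $d\ge2$. Write $B$ for the unit ball of $R^d$ and $\mu$ for Lebesgue measure normalized by $\mu(B)=1$. Let $\sigma$ be the uniform distribution on the unit sphere $S$, and let $U=(U_1,\dots,U_d)$ have law $\sigma$.

Fix an integer $\nu\ge1$ and real numbers $k>\nu$, $m>0$ and $0<\alpha\le1$. The class $\mathscr F$ consists of the probability densities $f$ on $R^d$, with respect to $\mu$, for which some polynomial $P$ of degree less than $k$ satisfies

$$f(x)\le\alpha,\qquad |f(x)-P(x)|\le m|x|^k,\qquad x\in B. \tag{1.1}$$

Up to scaling this is the class of [21], except that $k$ need not be an integer and the bound $\alpha$ is imposed throughout $B$. The latter change allows statements for each $n$.

Let $V$ be the space of homogeneous polynomials of degree $\nu$, with norm $\|A\|=\max_S|A|$. The polynomial $P$ is unique, and we estimate its component $A_f\in V$. Apart from a factor $\nu!$, this is the array of $\nu$th derivatives, and $\|\cdot\|$ is its operator norm. For $\nu=1$ it is the gradient with the Euclidean norm.

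For a $V$-valued estimate $T$ put

$$Q(T)=\sup_{\mathscr F}E_f\|T-A_f\|^2,\qquad R=\inf_TQ(T).$$

Let $R_\ell$ be the infimum over $U$-statistics of degree $\ell\le n$. These are averages, over all $\ell$-tuples of distinct indices, of a $V$-valued function $\Gamma(X_{i_1},\dots,X_{i_\ell})$ which is integrable under each $f$. The case $\ell=1$ covers all kernel estimates of finite risk. No moment or support conditions are placed on $\Gamma$, and it may depend on $n$ and on the class.

The relevant scales are

$$h=\Big(\frac{\alpha}{nm^2}\Big)^{1/(2k+d)},\qquad q=\frac{2k+d}{k-\nu},\qquad \tau=mh^{k-\nu}=m\Big(\frac{\alpha}{nm^2}\Big)^{1/q}. \tag{1.2}$$

In this section $c$ and $C$ denote positive constants depending only on $k$.

The first lemma uses no special property of $\mathscr F$, and it will be applied to another class in Section 3.

**Lemma 1.** *Let $f_0\in\mathscr F$ have $A_{f_0}=0$. Suppose a set $\Lambda$ and a measurable family of functions $g_u$, $u\in S$, have these properties.*

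*(a) For $|t|\le1$, $f_0+tg_u\in\mathscr F$ and $A_{f_0+tg_u}(u)=t\kappa$.*

*(b) $\int_\Lambda g_u\,d\mu=0$ and $n\int_\Lambda g_u^2/f_0\,d\mu\le\epsilon^2$.*

*(c) $\int A(u)g_u(x)\,d\sigma(u)=0$ for all $A\in V$ and $x\notin\Lambda$.*

*Then $R_\ell^{1/2}\ge\kappa/(\ell+\epsilon)$.*

**Proof.** Let $T$ have degree $\ell$ and $Q=Q(T)<\infty$. The function $p(t)=E_{f_0+tg_u}T(u)-t\kappa$ is a polynomial of degree at most $\ell$, bounded by $Q^{1/2}$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|p'(0)|\le\ell Q^{1/2}$. Hence

$$\kappa\le\ell Q^{1/2}+E_{f_0}\Big[T(u)\sum_i\frac{g_u(X_i)}{f_0(X_i)}\Big].$$

Integrate over $u$; Fubini's theorem applies because $|g_u|\le f_0$. Since $T\in V$ for every sample, (c) removes all terms with $X_i\notin\Lambda$. By (b), the remaining sum has mean 0 and variance at most $\epsilon^2$. Also $E_{f_0}T(u)^2\le Q$. The Schwarz inequality now gives $\kappa\le(\ell+\epsilon)Q^{1/2}$. ∎

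Let $N_\nu$ be the dimension of the space of spherical harmonics of degree $\nu$, and let $Z$ be the zonal harmonic with $Z(1)=1$. We use the following facts ([22], Chapter IV). For $u\in S$, the function $|x|^\nu Z(u\cdot x/|x|)$ belongs to $V$. Moreover,

$$|Z|\le1,\qquad EZ(U_1)=0,\qquad EZ(U_1)^2=1/N_\nu,$$

$$\frac{(d/2)^\nu}{\nu!}\le\binom{d+\nu-2}{\nu}\le N_\nu\le\dim V\le d^\nu.$$

The next lemma produces a bounded function which no element of $V$ can distinguish from a large multiple of $Z$.

**Lemma 2.** *There are a number $\lambda$ with $cd^{\nu/2}\le\lambda\le N_\nu^{1/2}$, and a function $\psi$ with $|\psi|\le1$ and $E\psi(U_1)=0$, such that*

$$\int A(u)\psi(u\cdot\theta)\,d\sigma(u)=\lambda\int A(u)Z(u\cdot\theta)\,d\sigma(u),\qquad A\in V,\ \theta\in S. \tag{1.3}$$

*For $\nu=1$ one may take $\lambda=\lambda_d=dE|U_1|$.*

**Proof.** Let $Y$ be standard normal in $R^d$. For $\nu=1$ we have $Z(t)=t$, and $\psi=\operatorname{sgn}$ satisfies (1.3) with $\lambda=\lambda_d$. From $E|U_1|=E|Y_1|/E|Y|$ and $EU_1^2=1/d$ we get $2d/\pi\le\lambda_d^2\le d$.

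For general $\nu$, Gaussian hypercontractivity ([12], Theorem 5.10) gives $EA(Y)^4\le9^\nu(EA(Y)^2)^2$. Write $A(Y)=|Y|^\nu A(Y/|Y|)$, where the two factors are independent. It follows that $\|A\|_{L^4(\sigma)}\le3^{\nu/2}\|A\|_{L^2(\sigma)}$. Hölder's inequality then gives $\|A\|_{L^2(\sigma)}\le3^\nu\|A\|_{L^1(\sigma)}$.

Fix $\theta$ and take $\lambda=3^{-\nu}N_\nu^{1/2}$. The right side of (1.3) is then a functional of norm at most 1 on $V\subset L^1(\sigma)$. By the Hahn–Banach theorem it is represented by a function bounded by 1. Averaging over the orthogonal maps fixing $\theta$ makes this a function $\psi(u\cdot\theta)$, and we may keep only its part of parity $(-1)^\nu$. By rotation, (1.3) holds for every $\theta$.

For odd $\nu$ the mean of $\psi(U_1)$ is 0 by parity. For even $\nu$, take $A(u)=|u|^\nu$ in (1.3). ∎

From now on $f_0$ is a fixed density equal to $\alpha/2$ on $B$. Its perturbations are understood to vanish off $B$.

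**Lemma 3.** *If $h\le1$ and $d^{\nu/2}\tau\le\alpha/4$, then for $0<s\le1$,*

$$R_\ell^{1/2}\ge\frac{s\lambda\tau}{\ell+(2s^q)^{1/2}}.$$

**Proof.** Define $h_1$ by $mh_1^{k-\nu}=s\tau$. Put $\kappa=s\lambda\tau$ and $\Lambda=\{|x|\le h_1\}$. For $x=\rho\theta$ with $\rho\le1$ and $\theta\in S$, let

$$g_u(x)=\kappa\rho^\nu Z(u\cdot\theta)-s\tau\rho^\nu\psi(u\cdot\theta)\,1\{\rho>h_1\}.$$

The first term belongs to $V$ and has the value $\kappa$ at $u$. The second is at most $m\rho^k$ in absolute value. Both have mean 0 on every sphere about the origin, and $|g_u|\le(\lambda+1)\tau\le\alpha/2$. This proves (a) of Lemma 1. Property (c) is (1.3). Finally,

$$n\int_\Lambda\frac{g_u^2}{f_0}\,d\mu\le\frac{2n\kappa^2h_1^{2\nu+d}}{\alpha N_\nu}\le\frac{2nm^2h_1^{2k+d}}{\alpha}=2s^q,$$

which gives (b). ∎

For the upper bounds we estimate each value $A_f(u)$ with its own kernel.

**Lemma 4.** *If $h\le1/(11k)$, there are real kernels $\Gamma_u$, $u\in S$, such that $T_u=n^{-1}\sum\Gamma_u(X_i)$ satisfies*

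$$|E_fT_u-A_f(u)|\le C\tau,\qquad \operatorname{Var}_fT_u\le C(9k)^{-d}\tau^2,\qquad f\in\mathscr F.$$

**Proof.** Let $I=[0,1]\times[9k,10k]$. Choose a bounded function $w$ on $I$ such that, for every polynomial $p(z,\rho)$ of degree less than $k$, the integral $\int_Iwp$ is the coefficient of $z^\nu$ in $p(z,0)$. A polynomial $w$ with this property exists by the Riesz representation, and it does not depend on $d$. Put $w=0$ off $I$.

Set $z=u\cdot x$ and $\rho=|x-zu|$. Under $\mu$ the pair $(z,\rho)$ has density $a_d\rho^{d-2}$, where $a_d=(d-1)v_{d-1}/v_d\ge1/2$ and $v_d$ is the volume of $B$. Define

$$\Gamma_u(x)=\frac{w(z/h,\rho/h)}{h^{\nu+2}a_d\rho^{d-2}}.$$

This kernel vanishes for $|x|>11kh$.

Averaging $P(zu+\rho\theta)$ over unit vectors $\theta\perp u$ gives a polynomial $p(z,\rho)$ of degree less than $k$, with $p(z,0)=P(zu)$. Hence $\int\Gamma_uP\,d\mu=A_f(u)$. The remainder contributes at most $h^{-\nu}m(11kh)^k\int|w|\le C\tau$. The variance is at most

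$$\frac\alpha n\int\Gamma_u^2\,d\mu=\frac{\alpha}{nh^{2\nu+d}}\int_I\frac{w^2}{a_d\rho^{d-2}}\le C(9k)^{-d}\tau^2.\qquad∎$$

**Theorem 1.** *Suppose $h\le1/(11k)$ and $\tau\le\alpha/2$. Then*

$$\tau^2/14\le R\le C\tau^2,\qquad R_1\le Cd^\nu\tau^2.$$

*If also $d^{\nu/2}\tau\le\alpha/4$, then for $1\le\ell\le n$,*

$$R_\ell\ge c\,d^\nu\tau^2/\ell^2.$$

*The constants depend only on $k$. In particular, $cd^\nu\le R_1/R\le Cd^\nu$ for every $d\ge2$ once $n$ is large enough.*

**Proof.** The bound on $R_\ell$ is Lemma 3 with $s=1$.

For the upper bound on $R_1$, project the function $u\mapsto T_u$ of Lemma 4 orthogonally onto $V$ in $L^2(\sigma)$. The result $T$ is a kernel estimate. By rotation invariance, $\|A\|^2\le(\dim V)\int A^2d\sigma$ on $V$. Therefore

$$E_f\|T-A_f\|^2\le d^\nu\int E_f(T_u-A_f(u))^2\,d\sigma\le Cd^\nu\tau^2.$$

For the upper bound on $R$, take a $1/(4k)$-net $\mathscr N$ of $S$ with at most $(9k)^d$ points. On a great circle, $A\in V$ is a trigonometric polynomial of degree at most $\nu$, so its derivative is at most $\nu\|A\|$. Consequently $\|A\|\le2\max_{\mathscr N}|A|$. Let $\hat A\in V$ minimize $\max_{\mathscr N}|A(u)-T_u|$. Then $\|\hat A-A_f\|\le4\max_{\mathscr N}|T_u-A_f(u)|$, and so

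$$E_f\|\hat A-A_f\|^2\le C\tau^2+32\sum_{u\in\mathscr N}\operatorname{Var}_fT_u\le C\tau^2.$$

For the lower bound on $R$, fix $u$ and let $f_1=f_0+\tau|x|^\nu Z(u\cdot x/|x|)1\{|x|\le h\}$. Then $f_1\in\mathscr F$, $A_{f_1}(u)=\tau$, and $n\int(f_1-f_0)^2/f_0\,d\mu\le2$. The likelihood ratio of the sample thus has second moment at most $e^2$ under $f_0$. For every $T$,

$$\tau\le E_{f_1}|T(u)-\tau|+E_{f_1}|T(u)|\le(1+e)Q(T)^{1/2}.\qquad∎$$

**Corollary.** *Fix $k,\nu,m,\alpha$ and a sufficiently small $\epsilon>0$. Let $n(\epsilon)$ and $n_1(\epsilon)$ be the least sample sizes for which $R\le\epsilon^2$ and $R_1\le\epsilon^2$, respectively. As $d\to\infty$,*

$$\log n(\epsilon)=O(d),\qquad \log n_1(\epsilon)\sim\frac{\nu}{2(k-\nu)}\,d\log d.$$

**Proof.** By (1.2), $\log n=q\log(m/\tau)+O(1)$, so the upper bounds follow from Theorem 1. For the lower bound, let $n$ be the least integer with $d^{\nu/2}\tau\le\alpha/4$. For large $d$ we have $d^{\nu/2}\tau\ge\alpha/8$ at this $n$, and hence $R_1\ge c\alpha^2>\epsilon^2$. Since $R_1$ is nonincreasing in the sample size, $n_1(\epsilon)>n$. ∎

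## 2. Exact constants for the gradient

Put $J_d=(2d/(d+1))^{1/2}$. This is the circumradius of a regular simplex in $R^d$ with edge 2. The following form of Jung's theorem is due to Grünbaum [8]; we include a proof.

**Lemma 5.** *Suppose $F:R^d\to[0,\infty)$ satisfies $|b-b'|\le F(b)+F(b')$ for all $b,b'$. Then some point $z$ satisfies $|z-b|\le J_dF(b)$ for every $b$.*

**Proof.** By Helly's theorem it suffices to consider $d+1$ points $b_i$. Write $F_i=F(b_i)$. If some $F_i=0$, take $z=b_i$. Otherwise let $z$ minimize $\max_i|z-b_i|/F_i$, and suppose the minimum $\omega$ is positive.

The unit vectors $e_i=(b_i-z)/|b_i-z|$, for the indices attaining the maximum, have 0 in their convex hull. Write $\sum\pi_ie_i=0$ and expand the square. Since $\sum\pi_i^2\ge1/(d+1)$, some pair has $e_i\cdot e_j\le-1/d$. For that pair,

$$(F_i+F_j)^2\ge|b_i-b_j|^2\ge\omega^2\Big(F_i^2+F_j^2+\frac{2F_iF_j}{d}\Big)\ge\omega^2\,\frac{d+1}{2d}\,(F_i+F_j)^2.$$

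Thus $\omega\le J_d$. ∎

The next two lemmas hold for any class of distributions and any parameter $b_f\in R^d$. In them $R$ denotes the minimax mean square error for that parameter.

**Lemma 6.** *Suppose that for each $u\in S$ there is a kernel with*

$$|E_f\Gamma_u(X_1)-u\cdot b_f|\le\beta,\qquad \operatorname{Var}_f\Gamma_u(X_1)\le nv^2$$

*for all $f$ in the class. Let $0<\delta<1$, and let $K$ be odd with $3\le K\le n$ and $2^K\ge(3/\delta)^d$. Then*

$$R^{1/2}\le J_d\,\frac{\beta+10K^{1/2}v}{1-\delta}.$$

**Proof.** Take a $\delta$-net $\mathscr N$ of $S$ with at most $2^K$ points. Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations, and let $T_u$ be the median of the block averages of $\Gamma_u$. Each average has variance at most $v_1^2=2Kv^2$.

If $|T_u-E_f\Gamma_u|>tv_1$, then more than half of the averages deviate by that much. For $t\ge1$ this has probability at most $(2/t)^K$. Hence $\xi=\max_{\mathscr N}|T_u-E_f\Gamma_u|$ satisfies $P(\xi>tv_1)\le(4/t)^K$. Integration gives $E\xi^2\le48v_1^2\le100Kv^2$.

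The function

$$F(b)=(1-\delta)^{-1}\max_{u\in\mathscr N}|u\cdot b-T_u|$$

satisfies the hypothesis of Lemma 5. The points $z$ supplied by that lemma form a compact convex set. Take the one of least norm as the estimate. Its error is at most $J_dF(b_f)\le J_d(\beta+\xi)/(1-\delta)$. ∎

**Lemma 7.** *Suppose finitely many members of the class have parameters $b_i$, all at distance $\rho$ from their average. Suppose the corresponding laws of the sample are within $L^1$ distance $\delta$ of one probability law $P_*$. Then $R\ge\rho^2(1-2\delta)$.*

**Proof.** Translate so that the average is 0. By projecting onto a ball we may assume $|T|\le\rho$. Now $E_i|T-b_i|^2\ge\rho^2-2E_i(T\cdot b_i)$, and $E_i(T\cdot b_i)\le E_*(T\cdot b_i)+\rho^2\delta$. The terms $E_*(T\cdot b_i)$ average to 0. ∎

Write $\gamma=(E|U_1|^q)^{1/q}$, and recall that $\lambda_d=dE|U_1|$.

**Theorem 2.** *Let $\nu=1$, $1<k\le3$ and $d\ge2$. Suppose*

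$$d^{1/2}\tau\le\min(m,\alpha)/6. \tag{2.1}$$

*Then, with absolute constants in the $O$ terms,*

$$R=\frac{J_d^2\,\tau^2}{\gamma^2}\,e^{O(q^{-1}\log q)},\qquad R_1=\lambda_d^2\,\tau^2\,e^{O(q^{-1}\log q)}.$$

**Proof.** Here $q=2+(d+2)/(k-1)$. Thus $q\ge4$, $d+2\le2q$ and $q^{4/q}\le4$. Also $\gamma\ge d^{-1/2}$. Since $P$ has degree at most 2, an odd kernel annihilates all but its linear term.

*The kernel risk.* The lower bound is Lemma 3 with $s^q=q^{-2}$. For the upper bound, take $s^q=q^4$ and define $h_1$ by $mh_1^{k-1}=s\tau$. By (2.1), $h_1\le1$. Use the kernel

$$\Gamma(x)=(d+2)h_1^{-d-2}\,x\,1\{|x|\le h_1\}. \tag{2.2}$$

It satisfies $\int\Gamma(x)(b\cdot x)\,d\mu=b$. Its bias in any direction $u$ is therefore at most

$$m\int|u\cdot\Gamma|\,|x|^k\,d\mu=\frac{d+2}{d+k+1}\,\lambda_d\,s\tau\le\lambda_d\,s\tau.$$

The sum of the variances of the coordinates of the estimate is at most

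$$\frac\alpha n\int|\Gamma|^2\,d\mu=d(d+2)s^{-q}(s\tau)^2\le4q^{-2}(s\tau)^2. \tag{2.3}$$

Since $\lambda_d\ge1$, this proves the assertion about $R_1$.

*Two integrals.* For $a\in R^d$ let

$$G_a(x)=\operatorname{sgn}(a\cdot x)\,\big(|a\cdot x|-m|x|^k\big)_+.$$

This function is supported in $B$ when $|a|\le m$. Integration along rays gives

$$\int G_a^2\,d\mu=\frac{2d}{(d+2)q(q-1)}\,m^2\Big(\frac{\gamma|a|}{m}\Big)^q,\qquad \int G_a(x)\,(a\cdot x)\,d\mu=\frac q2\int G_a^2\,d\mu.$$

If $|a|=\beta=s\tau/\gamma$, it follows from (1.2) that

$$q^{-2}s^q\le\frac n\alpha\int G_a^2\,d\mu\le3q^{-2}s^q. \tag{2.4}$$

*Upper bound for $R$.* Take $s^q=q^4$ and $\beta=s\tau/\gamma$. Then $\beta\le m$ by (2.1). Put

$$\Gamma_u=\frac{2\beta\,G_{\beta u}}{q\int G_{\beta u}^2\,d\mu}. \tag{2.5}$$

By symmetry about the axis $u$, we have $\int\Gamma_u(x)\,x\,d\mu=u$. On the support of $\Gamma_u$, $m|x|^k\le\beta|u\cdot x|$, and $\Gamma_u$ has the sign of $u\cdot x$. The bias is therefore at most $\beta$. By (2.4), $(\alpha/n)\int\Gamma_u^2\,d\mu\le v^2$, where $v=2\beta s^{-q/2}$.

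Apply Lemma 6 with $\delta=1/q$ and an odd $K\in[2q^2,3q^2]$. Its conditions hold because $(3q)^d\le2^{2q^2}$ and

$$n=\alpha^{-1}(\alpha/\tau)^2(m/\tau)^{q-2}\ge6^q\ge K.$$

The result is $R^{1/2}\le J_d\beta(1+35/q)/(1-1/q)$, as required.

*Lower bound for $R$.* Now take $s^q=1/(48q^2)$ and $\beta=s\tau/\gamma$. Let $b_1,\dots,b_{d+1}$ be the vertices of a regular simplex with center 0 and edge $2\beta$. For $x\in B$ define

$$\begin{aligned}
g_*(x)&=\tfrac12\big(\max_jb_j\cdot x+\min_jb_j\cdot x\big),\\
g_i(x)&=\text{the point of }\big[\,b_i\cdot x-m|x|^k,\ b_i\cdot x+m|x|^k\,\big]\text{ nearest to }g_*(x).
\end{aligned} \tag{2.6}$$

These functions are odd, and they are bounded by $J_d\beta\le\alpha/4$. So $f_i=f_0+g_i$ belongs to $\mathscr F$ and has gradient $b_i$ at 0. Also $f_*=f_0+g_*$ is a density, and $f_*\ge\alpha/4$ on $B$. We have

$$|g_i-g_*|=\big(|b_i\cdot x-g_*|-m|x|^k\big)_+\le\max_{j<l}|G_{(b_j-b_l)/2}|.$$

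By (2.4),

$$n\int\frac{(f_i-f_*)^2}{f_*}\,d\mu\le4\binom{d+1}{2}\,3q^{-2}s^q\le24s^q=\frac1{2q^2}.$$

The $\chi^2$ divergence between the laws of the sample is therefore at most $\exp(1/(2q^2))-1\le q^{-2}$, and their $L^1$ distance is at most $1/q$. Lemma 7 gives $R\ge J_d^2\beta^2(1-2/q)$. ∎

**Remark 1.** Under the same hypotheses, the minimax risk for one directional derivative $u\cdot\nabla f(0)$ is $(\tau/\gamma)^2e^{O(q^{-1}\log q)}$. The kernel (2.5) gives the upper bound. For the lower bound, replace the simplex by the pair $\pm\beta u$. As $q\to\infty$, the price of estimating all directions at once is thus exactly $J_d^2$.

## 3. A loss of rate

In this section $\mu$ is Wiener measure on $H=L^2[0,1]$, and $|x|$ and $a\cdot x$ denote the norm and inner product of $H$. In the Karhunen–Loève basis $\{e_j\}$ the coordinates $x_j$ are independent centered normals, with standard deviations $\sigma_j=1/(\pi(j-\frac12))$. Let $H_D$ be the span of $e_1,\dots,e_D$.

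Fix $m>0$ and $p>1/2$. Consider the densities $f$ with respect to $\mu$ for which some $b\in H$ satisfies

$$f(x)\le2,\quad |f(x)-f(0)-b\cdot x|\le m|x|^2\quad(x\in H),\qquad \sum_jj^{2p}b_j^2\le1. \tag{3.1}$$

Define $R$ and $R_\ell$ as before, for estimating $b$ with loss $|T-b|^2$.

We use the Cameron–Martin formula, and Anderson's inequality that no ball has greater measure than the centered ball of the same radius [1]. We also use the small ball estimate [3]

$$\log\mu(|x|\le t)\sim-1/(8t^2),\qquad t\downarrow0.$$

With $t_n=(8\log n)^{-1/2}$, it gives, for fixed $s>0$,

$$\mu(|x|\le st_n)=n^{-1/s^2+o(1)}. \tag{3.2}$$

**Theorem 3.** *For the class (3.1), $R\sim m^2/\log n$ as $n\to\infty$. For every fixed $\ell\ge1$ and all large $n$, $R_\ell$ lies between two positive constant multiples of $(\log n)^{-2p/(2p+1)}$.*

**Proof.** *Directional kernels.* Fix $s>1$, put $t=st_n$, and let $D=o(\log n)$. Let $Y$ have the law $\mu$ conditioned on $|x|\le t$. For a unit vector $u\in H_D$, the density of $Y+tu$ with respect to $\mu$ is

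$$w_u(x)=\frac{1\{|x-tu|\le t\}}{\mu(|y|\le t)}\exp\sum_{j\le D}\frac{tu_jx_j-t^2u_j^2/2}{\sigma_j^2}.$$

On its support the exponent is at most $2\pi^2t^2D^2=o(\log n)$. By (3.2) there is an $\eta>0$ such that $w_u\le n^{1-\eta}$ for all $u$ and all large $n$.

Put $\Gamma_u=(w_u-w_{-u})/(2t)$. Since $EY=0$, we have $E|Y\pm tu|^2\le2t^2$. Hence

$$\Big|\int\Gamma_uf\,d\mu-u\cdot b\Big|\le2mt,\qquad \frac1n\int\Gamma_u^2f\,d\mu\le n^{-\eta}t^{-2}. \tag{3.3}$$

The part of $b$ orthogonal to $H_D$ has squared norm at most $D^{-2p}$.

*Upper bounds.* Because $p>1/2$, we can choose $D=o(\log n)$ with $D^{-2p}=o(t_n^2)$. Apply Lemma 6 to the projection of $b$ on $H_D$, with $\delta$ fixed and $K=O(D)$. By (3.3),

$$R\le2(2mst_n)^2(1-\delta)^{-2}(1+o(1)).$$

Let $s\downarrow1$ and $\delta\downarrow0$, and note that $8m^2t_n^2=m^2/\log n$.

For kernels, take instead

$$D=\lceil(\log n)^{1/(2p+1)}\rceil \tag{3.4}$$

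and use $\sum_{j\le D}\Gamma_{e_j}e_j$. Its risk is $O(D/\log n+D^{-2p})$, which is the stated order. Also $R_\ell\le R_1$.

*Lower bound for $R$.* Fix $N$ and $s<1$, and put $\beta=2mst_n$. Use (2.6) with $k=2$ and a centered regular simplex in $H_N$ of edge $2\beta$. Set $g_i=g_*=0$ for $|x|>1$. For large $n$, the functions $f_i=1+g_i$ are densities satisfying (3.1), and $f_*=1+g_*$ is a density.

The functions $f_i$ and $f_*$ differ only on the sets $\{x:a\cdot x>m|x|^2\}$, where $a=(b_j-b_l)/2$ and $j\ne l$. Each of these is a ball of radius $|a|/(2m)=st_n$. By Anderson's inequality and (3.2), their union has measure $o(1/n)$. The $L^1$ distances between the laws of the sample therefore tend to 0. Lemma 7 gives $R\ge J_N^2\beta^2(1-o(1))$. Now let $N\to\infty$ and $s\uparrow1$.

*Lower bound for $R_\ell$.* Take $D$ as in (3.4), $t=st_n$ and $\kappa=\lambda_Dmt$. Since $\lambda_D\le D^{1/2}$, a sufficiently small fixed $s<1$ ensures $\kappa D^p\le1$. Let $z$ be the projection of $x$ on $H_D$. For a unit vector $u\in H_D$ put

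$$g_u(x)=\big[\kappa\,u\cdot z-mt\,|z|\operatorname{sgn}(u\cdot z)\,1\{|x|>t\}\big]\,1\{|x|\le1\}.$$

This function is odd, and $\kappa\to0$. So for large $n$ the functions $1\pm g_u$ are densities satisfying (3.1) with $b=\pm\kappa u$.

Project the estimate on $H_D$ and apply Lemma 1 with $f_0=1$ and $\Lambda=\{|x|\le t\}$. Property (c) is the case $\nu=1$ of (1.3). By (3.2), property (b) holds with $\epsilon\to0$. Thus $R_\ell\ge\kappa^2/(\ell+1)^2$ for large $n$. Since $\lambda_D^2\ge2D/\pi$, this is of the stated order. ∎

## 4. Remarks and examples

**A. Asymptotic efficiencies.** The error terms in Theorem 2 vanish when $d\to\infty$ and also when $k\downarrow1$. Assume (2.1) throughout this paragraph.

As $d\to\infty$ with $k$ fixed, Stirling's formula gives $\lambda_d^2\sim2d/\pi$ and $\gamma^2\to(k-1)^{k-1}/k^k$. Hence

$$\frac R{R_1}\sim\frac{\pi k^k}{(k-1)^{k-1}\,d},\qquad 1<k\le3.$$

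For $k=2$ these limits give (0.2).

As $k\downarrow1$ with $d$ fixed, $\gamma\to1$ and the efficiency $R/R_1$ tends to $J_d^2/\lambda_d^2$. Table 1 lists some values. For $k$ near 1, the factor 1.25 of the scalar theory is exceeded already in dimension 3.

TABLE 1. *Limiting efficiency of the best kernel for the gradient as $k\downarrow1$*

| $d$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $J_d^2/\lambda_d^2$ | $\pi^2/12\approx.82$ | $2/3$ | .56 | .33 | .18 |

For comparison, applying [4] to each coordinate shows that in a Gaussian model, over any convex class, the best affine estimate of a linear parameter in $R^d$ loses at most a factor $1.25d$. The loss found here has that order.

**B. Lipschitz gradients.** Take $k=2$ and $\nu=1$, so that $\tau=mh$. Let $\mathscr F'$ consist of those $f\in\mathscr F$ whose gradient is Lipschitz on $B$ with constant $2m$. This is the constant for which Taylor's theorem yields the remainder bound in (0.1). Write $R'$ and $R_1'$ for the two risks over $\mathscr F'$.

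The kernel (2.2) is the mean shift kernel of Fukunaga and Hostetler [7]. Up to sign it is the gradient of a kernel of the form $(a-b|x|^2)_+$, the form found optimal for $f(0)$ in [21].

**Theorem 4.** *Fix $m$ and $\alpha$, and let $d\to\infty$ with $(\log n)/d\to\infty$. Then $R'\sim R_1'\sim4\tau^2$, and the kernel (2.2) is asymptotically minimax over $\mathscr F'$ among all estimates.*

**Proof.** The hypothesis gives $h\to0$. The kernel (2.2) equals $-\nabla W$, where $W$ is a probability density supported in $|x|\le h_1$. Hence $\int\Gamma f\,d\mu=\int W\nabla f\,d\mu$, and the bias has norm at most $2mh_1\sim2\tau$. Together with (2.3) this proves the upper bound.

For the lower bound, define on $R\times R^j$, with $\rho=|y|$,

$$\Delta(z,y)=\operatorname{sgn}(z)\int_\rho^\infty\min\{|z|,t,(1-t)_+\}\,dt,\qquad \Phi(z,y)=\tfrac12z|z|+\Delta(z,y).$$

Then $|\Delta|\le1/4$ and $|\nabla\Delta|\le2$, and $\Delta=0$ for $\rho\ge1$. Differentiation gives

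$$\Phi_z=\max\{|z|,\,1-\max(|z|,\rho)\},\qquad \Phi_\rho=-\operatorname{sgn}(z)\min\{|z|,\rho,(1-\rho)_+\}.$$

Thus $\nabla\Phi$ is Lipschitz and $\nabla\Phi(0)=(1,0)$.

For $z>0$, according as the minimum is $z$, $\rho$ or $(1-\rho)_+$, the pair $(\Phi_z,\Phi_\rho)$ equals

$$(1-\rho,\,-z),\qquad(\max(z,1-z),\,-\rho),\qquad(z,\,-(1-\rho)_+).$$

In each case its Jacobian has operator norm at most 1 almost everywhere. The other eigenvalues of the Hessian of $\Phi$ equal $\Phi_\rho/\rho\in[-1,1]$. Since $\Phi$ is odd in $z$, the same holds for $z<0$. So $\nabla\Phi$ has Lipschitz constant 1.

Fix $N\ge2$, $M\ge1$ and $s<1$. Write $x=(z_1,\dots,z_N,y)$ with $y\in R^{d-N}$. Let $\varphi$ be the odd function with $\varphi'(z)=\min\{|z|,(2M-|z|)_+\}$. It is bounded, and it equals $z|z|/2$ for $|z|\le M$. Let $\chi$ be a fixed smooth even function on $R^N$ with values in $[0,1]$, equal to 1 near 0 and supported in the unit ball. Put

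$$\psi_*(x)=\sum_{j\le N}\varphi(z_j),\qquad \psi_i(x)=\psi_*(x)+\chi(z/M)\,\Delta(z_i,y),\qquad i\le N.$$

These functions are odd and bounded uniformly in $d$, and $\nabla\psi_i(0)$ is the $i$th coordinate vector.

For $|z|<M$, the Hessian of $\psi_*+\Delta(z_i,y)$ is block diagonal, with blocks of norm at most 1. The Hessian of $\psi_i$ is a convex combination of this matrix and the Hessian of $\psi_*$, plus terms of norm $O(1/M)$. Elsewhere $\psi_i=\psi_*$. So $\nabla\psi_i$ has Lipschitz constant at most $L=1+O(1/M)$, uniformly in $d$.

With $h_2=sh$, let

$$f_i=f_0+(2m/L)\,h_2^2\,\psi_i(x/h_2)\qquad\text{on }B,$$

and define $f_*$ from $\psi_*$ in the same way. For small $h$ we have $f_i\in\mathscr F'$ and $f_*\ge\alpha/4$ on $B$.

The difference $f_i-f_*$ is at most $mh_2^2/2$ in absolute value. It vanishes unless $|z|\le Mh_2$ and $|y|\le h_2$. Since $v_{j-1}/v_j\le j$, that set has measure at most $(2Md)^Nh_2^d$. Therefore

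$$n\int\frac{(f_i-f_*)^2}{f_*}\,d\mu\le(2Md)^Ns^{d+4}\to0.$$

Lemma 7 gives $\liminf R'/(4\tau^2)\ge s^2(1-1/N)/L^2$. Let $M\to\infty$, then $N\to\infty$ and $s\uparrow1$. ∎

**C. Unknown $m$ and $\alpha$.** Section 3E of [21] raises the problem of specifying $m$. In the limits covered by Theorem 2, no specification is needed.

The construction in Lemma 6 does not use the values of $\beta$ and $v$, and the kernels (2.5) depend on $m$ and $\alpha$ only through $\beta/m$. Choose $\beta/m=(q^4/n)^{1/q}/\gamma$, which amounts to $s^q=q^4m^2/\alpha$. If $q\to\infty$ with $m$ and $\alpha$ fixed and (2.1) in force, then $s\to1$ and $K^{1/2}v/\beta\to0$. One estimate, depending only on $n$, $d$ and $k$, is therefore asymptotically minimax for every such $m$ and $\alpha$.

**D. Questions not settled here.** For $k>3$ or $\nu\ge2$, Theorem 1 gives the order of the efficiency but not its limiting constant. We do not know whether $U$-statistics of degree $O(d^{\nu/2})$ can reach the minimax order. With $d$ and $k$ both fixed, the exact minimax constant is not determined by these results.
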